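\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Sharp Galerkin orders for controlled energy balance models]
{Sharp orders for spherical harmonic Galerkin approximations of controlled energy balance models with piecewise linear albedo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal control problems for energy balance climate models on $\Sp$ are considered, with constant diffusivity, a continuous piecewise linear albedo and a quadratic tracking cost. We determine the worst-case order of their Galerkin approximations by the $N=(\ell+1)^2$ spherical harmonics of degree at most $\ell$. Suppose that the forcing and control terms are bounded in $L^2(0,T;H^r)$, with $0\le r<2$, and that the initial state lies in $H^{r+1}$. Then the optimal values converge at order $N^{-1-r/2+\eps}$. Under quadratic growth of the cost, the optimal controls converge at order $N^{-1/2-r/4+\eps}$. We show that both exponents are optimal. In particular, the exponents $1$ and $1/2$ in the residual energy estimates of Chekroun, Kr\"oner and Liu cannot be raised. Additional smoothness does not help: we construct a problem with $C^\infty$ data, a $C^\infty$ optimal control and global quadratic growth, whose errors are at least $cN^{-2}$ and $cN^{-1}$ for every large $\ell$.

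\bigskip
\noindent{\bf Keywords}. Non-smooth optimal control; Galerkin approximations; Energy balance models; Lower bounds; Gibbs phenomenon
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Galerkin truncation replaces the optimal control of an evolution equation by that of a system of ODEs, and its usefulness depends on how many modes must be kept. Convergence of the value functions was proved in \cite{Ferretti} for linear equations in Hilbert spaces. For smooth semilinear parabolic equations, finite element error estimates are well developed; see e.g.~\cite{NV}. Less is known when the state equation is not differentiable. Upper bounds for finite elements were obtained in \cite{MT} for the obstacle problem and in \cite{HR} for a damage model involving the max-function. In such problems the control error is usually derived from a quadratic growth condition, at the price of a square root; see \cite{AW} for the general principle.

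Chekroun, Kr\"oner and Liu \cite{CKL} developed a convergence theory for locally Lipschitz nonlinearities. Let $\Pi_N^\perp$ be the projector onto the discarded eigenmodes, and let $\mathcal R_N$ be the supremum over admissible controls of the residual energy $\|\Pi_N^\perp y\|_{L^2(0,T;\cH)}$. Their Theorem~2.3 and Corollary~2.2 imply that the optimal values and, under quadratic growth, the optimal controls satisfy
\begin{equation}\label{eq:CKL}
|v-v_N|\le C\,\mathcal R_N,\qquad \|u^*-u_N^*\|\le C\,\mathcal R_N^{1/2}.
\end{equation}
Their application is the control of energy balance models (EBMs) on the sphere \cite{Sellers,NMS}, truncated in spherical harmonics; see \cite{BCDT} for finite elements applied to uncontrolled EBMs. The albedo in \cite{CKL} is a piecewise linear ramp. The nonlinearity is therefore Lipschitz, and no better.

In this article we determine how far \eqref{eq:CKL} can be improved for these models, when the diffusivity is constant. We index the truncation by the degree $\ell$, so that $N=(\ell+1)^2$. For data of spatial regularity $r\in[0,2]$, in the sense of Assumption {\bf(H2)$_r$} below, we prove that
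\begin{equation}\label{eq:intro}
|v-v_\ell|\le C\ell^{-2-r+\eps},\qquad \|u^*-u^*_\ell\|\le C\ell^{-1-r/2+\eps},
\end{equation}
the second bound under quadratic growth; see Corollary~\ref{cor:upper}. No transversality is assumed along the ice lines, i.e.~the sets where the temperature meets a corner of the ramp. Our main results are two matching lower bounds. Both hold for problems with a linear control operator and global quadratic growth.

The first is a saturation result (Theorem~\ref{thm:smooth}). We construct a problem in which the initial state, the forcing, the target, the actuator and the optimal control are all $C^\infty$, and yet
\begin{equation}\label{eq:intro2}
v_\ell-v\ge c\,\ell^{-4},\qquad \|u^*-u_\ell^*\|\ge c\,\ell^{-2}\qquad\text{for all large }\ell .
\end{equation}
The residual energy of its optimal state is of order $\ell^{-7/2}$. Thus \eqref{eq:CKL} yields at best $N^{-7/4}$ and $N^{-7/8}$, whereas the true worst-case orders are $N^{-2}$ and $N^{-1}$, up to $N^\eps$.

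The second (Theorem~\ref{thm:rough}) shows that both exponents in \eqref{eq:intro} are optimal for every $r<2$, already for a single scalar control. Here the lower bounds hold along a sequence of degrees. For $r\le1$ it follows that neither exponent in \eqref{eq:CKL} can be raised. In this sense the square root belongs to the problem and not to the proof. We are not aware of earlier lower bounds for these approximations.

The mechanism is the following. A sharp truncation spreads the singularity at an ice line over the whole sphere, as an oscillation of amplitude $\ell^{-4}$. Such pollution is classical for linear problems \cite{MMO}. Where the exact temperature rests at a corner of the ramp, the nonlinearity rectifies the oscillation, which then contributes its modulus to the cost and no longer averages out. The Galerkin control responds by oscillating with amplitude $\ell^{-2}$.

The upper bound must therefore measure the residual in $L^1$. The Sobolev scale is not adapted to this, since $z\mapsto\max(z,0)$ preserves $H^s$ only for $s<3/2$ \cite{BM}. We prove instead an $L^1$ bound for spherical partial sums of positive parts (Lemma~\ref{lem:positive}). It borrows two ideas. One is to average an oscillatory integral over directions, as in the study of Fourier transforms of planar sets \cite{BHI}; see also \cite{BCIT} for convergence rates of expansions of piecewise smooth functions. The other is a bound on derivatives at zeros, in the spirit of the higher order Glaeser inequalities of \cite{GG}.

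The article is organized as follows. Sect.~\ref{sec:prelim} introduces the problem, Sect.~\ref{sec:L1} contains the $L^1$ estimates, and Sect.~\ref{sec:err} derives \eqref{eq:intro}. After two facts on Legendre expansions in Sect.~\ref{sec:leg}, we describe in Sect.~\ref{sec:prescribed} a family of problems with prescribed optimal state. The two examples are built from it in Sects.~\ref{sec:smooth} and~\ref{sec:rough}. Sect.~\ref{sec:concl} lists what remains open.

\section{Galerkin approximations of controlled EBMs: Upper bounds}

\subsection{Preliminaries}\label{sec:prelim}
Let $\cH=L^2(\Sp)$, with norm $\|\cdot\|$. Let $\Pi_\ell$ be the orthogonal projector onto the space $\cH_\ell$ of spherical polynomials of degree at most $\ell$. We put $\Pi_\ell^\perp=\mathrm{Id}-\Pi_\ell$, $\lambda_k=k(k+1)$ and $\Sigma=(0,T)\times\Sp$. The norm and inner product of $L^2(\Sigma)$ carry the subscript $\Sigma$. The constants $c,C>0$ never depend on $\ell$ or on the control.

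We consider the state equation and its Galerkin approximation
\begin{align}
\partial_ty&=\Delta y+F(t,y)+E+\mathfrak C(u), & y(0)&=x,\label{eq:state}\\
\partial_ty_\ell&=\Delta y_\ell+\Pi_\ell\big(F(t,y_\ell)+E+\mathfrak C(u)\big), & y_\ell(0)&=\Pi_\ell x.\label{eq:gal}
\end{align}
The set $\Uad$ consists of the measurable functions $u:(0,T)\to U$, where $U$ is a nonempty bounded subset of a separable Hilbert space $V$. For $\mu>0$ the cost is
\[
J(u)=\tfrac12\|y-y_d\|_\Sigma^2+\tfrac\mu2\|u\|^2_{L^2(0,T;V)},
\]
and $J_\ell$ is obtained by replacing $y$ with $y_\ell$. We write $v$ and $v_\ell$ for their infima over $\Uad$. Our assumptions are the following, with $z_+=\max(z,0)$.
\begin{itemize}
\item[{\bf(H1)}] {\it We have $y_d\in L^\infty(\Sp)$ and $F(t,y)=S_0y+\sum_{j=1}^{j_0}S_j(y-a_j)_+$, where $S_j\in L^\infty(0,T;C^2(\Sp))$ and $a_j\in C^3(\Sp)$.}
\item[{\bf(H2)$_r$}] {\it We have $x\in H^{r+1}$ and $E\in L^2(0,T;H^r)$. The map $\mathfrak C:V\to\cH$ is continuous, and $\mathfrak C(U)$ is bounded in $H^r$.}
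\end{itemize}
Assumption {\bf(H1)} covers a ramp albedo multiplied by a smooth insolation, together with a linear outgoing radiation. Terms that do not depend on $y$ are included in $E$.

We use some standard facts about the heat equation. Let
\[
\cW=H^1(0,T;\cH)\cap L^2(0,T;H^2),
\]
which embeds compactly in $C([0,T];\cH)$. If $\partial_tw-\Delta w=g$, then $\|w\|_\cW\le C(\|w(0)\|_{H^1}+\|g\|_\Sigma)$. For $s<2$, the norm of $w$ in $L^\infty(0,T;H^s)$ is controlled by those of $w(0)$ in $H^2$ and of $g$ in $L^\infty(0,T;\cH)$. For $0<t\le T$ and $0<\gamma<\gamma'<1$,
\begin{equation}\label{eq:heat}
\|e^{t\Delta}\|_{L^1\to L^2}\le Ct^{-1/2},\qquad \|e^{t\Delta}\|_{C^{0,\gamma'}\to C^{2,\gamma}}\le Ct^{-1+(\gamma'-\gamma)/2}.
\end{equation}
By Gronwall's inequality, $y$ and $y_\ell$ are bounded in $\cW$ under our assumptions.

\subsection{Partial sums across an ice line: $L^1$ estimates}\label{sec:L1}
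Throughout this subsection $\gamma\in(0,1)$ and $\beta=1/(1+\gamma)\in(\frac12,1)$. We denote by $\delta_\Gamma$ the arclength measure of a curve $\Gamma$. The first lemma limits the length of the part of a zero set on which the gradient is small.

\begin{lem}\label{lem:zero}
Let $z\in C^\infty(\Sp)$ with $\|z\|_{C^{2,\gamma}}\le1$, and let $0$ be a regular value of $z$. Then $\Gamma=\{z=0\}$ satisfies $\int_\Gamma|\nabla z|^\beta\dd s\le C$, where $C$ depends only on $\gamma$.
\end{lem}

\begin{proof}
Almost every great circle meets $\Gamma$ in finitely many points. Parametrize such a circle by arclength, and let $\phi$ be the $2\pi$-periodic restriction of $z$. Let $t_i$, $i\in\mathbb Z$, be its zeros in increasing order, if there are any. By Rolle's theorem, both $\phi'$ and $\phi''$ vanish somewhere in $[t_{i-1},t_{i+1}]$. Hence $|\phi'(t_i)|\le C(t_{i+1}-t_{i-1})^{1+\gamma}$. Summing over one period gives $\sum_i|\phi'(t_i)|^\beta\le C$.

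We have $|\phi'(t_i)|=|\nabla z|\sin\alpha$, where $\alpha\in[0,\pi]$ is the angle between the circle and $\Gamma$. By Crofton's formula \cite[Chap.~18]{Santalo}, the average of the sum over all great circles is a constant multiple of
$\int_\Gamma\int_0^\pi(|\nabla z|\sin\alpha)^\beta\sin\alpha\dd\alpha\dd s$. This proves the lemma.
\end{proof}

\begin{lem}\label{lem:curve}
Let $\Gamma$ be a finite union of disjoint smooth closed curves, and let $g\in C^1(\Gamma)$. Suppose that $M\ge1$ bounds the modulus of the geodesic curvature on the support of $g$. Then, with an absolute constant $C$ and for all $k\ge2$,
\[
\|\Pi_k(g\delta_\Gamma)\|_{L^1}\le C\min\{k^{1/2},M^{1/2}\log k\}\int_\Gamma\big(|g|+M^{-1}|g'|\big)\dd s .
\]
\end{lem}

\begin{proof}
Put $n=k+1$. As a function of the geodesic distance $d$, the kernel of $\Pi_k$ is $K(d)=\frac n{4\pi}P_k^{(1,0)}(\cos d)$, and $|K|\le n^2$. By \cite[Thm.~8.21.13]{Szego}, where $k\sin d\ge1$ we have
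\[
P_k^{(1,0)}(\cos d)=\frac{\cos(nd-\frac{3\pi}4)+O\big((k\sin d)^{-1}\big)}{(\pi k)^{1/2}(\sin\frac d2)^{3/2}(\cos\frac d2)^{1/2}} .
\]
Multiply the main term by a smooth function of $k\sin d$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. We obtain $K=\re(A(d)e^{ind})+K^0$, where $\int_0^\pi|K^0|\sin d\dd d\le C$. The amplitude $A$ is smooth, is supported in $\{k\sin d\ge1\}$, and satisfies
\[
|A|+|A'|\sin d\le \bar A(d):=Cn^{1/2}(\sin d)^{-3/2}\,\mathbf 1_{\{k\sin d\ge1\}}.
\]
Hence $\int_0^\pi|K|\sin d\dd d\le Ck^{1/2}$, which gives the first bound. For the second, $K^0$ contributes at most $C\int|g|$, so only the oscillatory term remains.

Fix $\xi\in\Sp$, and let $\psi(s)$ be the distance from $\xi$ to the point $\Gamma(s)$. On the support of $gA(\psi)$ we have $|\psi'|\le1$ and $|\psi''|\le|\cot\psi|+M\le2M/\sin\psi$. Set
\[
\tau^2=\frac M{n\sin\psi},\qquad W=\frac{\tau^2}{\psi'^2+\tau^2},\qquad W_1=\frac{\psi'}{\psi'^2+\tau^2}.
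\]
Since $W+W_1\psi'=1$, an integration by parts gives
\[
\int_\Gamma gA(\psi)e^{in\psi}\dd s=\int_\Gamma\Big(gA(\psi)W-\frac1{in}\big(gA(\psi)W_1\big)'\Big)e^{in\psi}\dd s .
\]
We have $(\psi'^2+\tau^2)^{-1}=nW\sin\psi/M$ and $|(\tau^2)'|\le\tau^2/\sin\psi$. Therefore
\[
|W_1|\le \frac{nW\sin\psi}M,\qquad |W_1'|\le\frac{|\psi''|+1/\sin\psi}{\psi'^2+\tau^2}\le3nW .
\]
The integral is thus bounded in modulus by $C\int_\Gamma(|g|+M^{-1}|g'|)\bar A(\psi)W\dd s$.

We now fix $s$ and integrate in $\xi$, in polar coordinates $(\psi,\alpha)$ centered at $\Gamma(s)$. With $\alpha$ measured from the tangent, $\psi'=-\cos\alpha$, and so $\int_0^{2\pi}W\dd\alpha=2\pi\tau(1+\tau^2)^{-1/2}\le2\pi\tau$. It follows that
\[
\int_{\Sp}\bar A(\psi)W\dd\xi\le CM^{1/2}\int_{\{k\sin\psi\ge1\}}\frac{\dd\psi}{\sin\psi}\le CM^{1/2}\log k. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:positive}
For $S\in C^2(\Sp)$, $z\in C^{2,\gamma}(\Sp)$ and $k\ge2$,
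\[
\|\Pi_k\Delta(Sz_+)\|_{L^1}\le C\,k^{\beta-1/2}\log k\;\|S\|_{C^2}\|z\|_{C^{2,\gamma}},
\]
where $C$ depends only on $\gamma$.
\end{lem}

\begin{proof}
For fixed $k$, the left-hand side is continuous under uniform convergence of $z$. By mollification, Sard's theorem and homogeneity, we may assume that $z$ is as in Lemma~\ref{lem:zero}, that $|\nabla z|\le1$, and that $\|S\|_{C^2}\le1$. Green's formula gives
\[
\Delta(Sz_+)=\mathbf 1_{\{z>0\}}\Delta(Sz)+S|\nabla z|\,\delta_\Gamma .
\]
The first term is bounded in $L^2$, and so are its partial sums.

Choose $\phi\in C_c^\infty(\frac12,2)$ with $\sum_{j\ge0}\phi(2^jt)=1$ for $t\in(0,1]$. Put $g_j=S|\nabla z|\phi(2^j|\nabla z|)$ on $\Gamma$. By Lemma~\ref{lem:zero}, the support of $g_j$ has length at most $C2^{j\beta}$. On this support the curvature is at most $|\nabla^2z|/|\nabla z|\le C2^j$, and $|g_j|+2^{-j}|g_j'|\le C2^{-j}$. Lemma~\ref{lem:curve} yields
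\[
\|\Pi_k(g_j\delta_\Gamma)\|_{L^1}\le C2^{j(\beta-1)}\min\{k^{1/2},2^{j/2}\log k\}.
\]
We conclude by summing separately over $2^j\le k$ and over $2^j>k$.
\end{proof}

\subsection{Optimal values and optimal controls: Error estimates}\label{sec:err}
We can now compare the two costs, uniformly in the control.

\begin{thm}\label{thm:upper}
Assume {\bf(H1)}, and {\bf(H2)$_r$} for some $r\in[0,2]$. For every $\eps>0$ there is a constant $C$ such that
\[
\sup_{u\in\Uad}|J(u)-J_\ell(u)|\le C\ell^{-2-r+\eps},\qquad \ell\ge2 .
\]
\end{thm}

\begin{proof}
We may assume $\eps<1$. Choose $\gamma$ so close to $1$ that $\beta-\frac12<\eps$. Fix $u\in\Uad$ and put $g=E+\mathfrak C(u)$.

\medskip
{\sc Step 1}: Truncating the data. Let $\tilde y$ solve \eqref{eq:state} with $x$ and $g$ replaced by $\Pi_\ell x$ and $\Pi_\ell g$. It is bounded in $\cW$. The solution of the linear heat equation with data $\Pi_\ell^\perp x$ and $\Pi_\ell^\perp g$ has $L^2(\Sigma)$-norm at most
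\[
C\ell^{-1}\|\Pi_\ell^\perp x\|+C\ell^{-2}\|\Pi_\ell^\perp g\|_\Sigma\le C\ell^{-2-r}.
\]
Gronwall's inequality gives $\|y-\tilde y\|_\Sigma\le C\ell^{-2-r}$. It therefore suffices to compare the tracking costs of $\tilde y$ and $y_\ell$.

Write $\tilde y(t)=y^0(t)+\int_0^te^{(t-s)\Delta}F(s,\tilde y(s))\dd s$, where $y^0(t)\in\cH_\ell$. Then
\[
\|y^0\|_{L^2(0,T;H^4)}\le C\big(\|\Pi_\ell x\|_{H^3}+\|\Pi_\ell g\|_{L^2(0,T;H^2)}\big)\le C\ell^{2-r}.
\]
For $\gamma<\gamma'<1$ we have $H^4\subset C^{2,\gamma}$ and $H^2\subset C^{0,\gamma'}$. In particular $F(\cdot,\tilde y)$ is bounded in $L^2(0,T;C^{0,\gamma'})$. By \eqref{eq:heat},
\begin{equation}\label{eq:C2}
\|\tilde y\|_{L^2(0,T;C^{2,\gamma})}\le C\ell^{2-r}.
\end{equation}

{\sc Step 2}: The residual in $L^1$. Fix $s$, and let $b_k=\Pi_k\Delta F(s,\tilde y(s))$. By {\bf(H1)} and Lemma~\ref{lem:positive},
$\|b_k\|_{L^1}\le Ck^\eps(1+\|\tilde y(s)\|_{C^{2,\gamma}})$ for $k\ge2$. The numbers $c_k(t)=e^{-t\lambda_k}/\lambda_k$ decrease in $k$, and $\int_0^\infty c_k\dd t=\lambda_k^{-2}$. Summation by parts gives
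\[
e^{t\Delta}\Pi_\ell^\perp F(s,\tilde y(s))=c_{\ell+1}b_\ell-\sum_{k>\ell}(c_k-c_{k+1})b_k .
\]
We take $L^1$-norms, integrate in $t$ and $s$, and use \eqref{eq:C2}. For $R=\Pi_\ell^\perp\tilde y$ this yields
\begin{equation}\label{eq:RL1}
\|R\|_{L^1(\Sigma)}\le C\ell^{-4+\eps}\int_0^T\big(1+\|\tilde y(s)\|_{C^{2,\gamma}}\big)\dd s\le C\ell^{-2-r+\eps}.
\end{equation}

{\sc Step 3}: The resolved modes. The function $w=y_\ell-\Pi_\ell\tilde y$ vanishes at $t=0$ and solves
\[
\partial_tw-\Delta w=\Pi_\ell\big(F(t,y_\ell)-F(t,\Pi_\ell\tilde y)\big)+\Pi_\ell\big(F(t,\Pi_\ell\tilde y)-F(t,\tilde y)\big).
\]
The projector commutes with $e^{t\Delta}$ and is a contraction on $\cH$. So \eqref{eq:heat} gives
\[
\|w(t)\|\le C\int_0^t\|w(s)\|\dd s+C\int_0^t(t-s)^{-1/2}\|R(s)\|_{L^1}\dd s .
\]
By integration in $t$ and Gronwall's inequality, $\int_0^T\|w\|\dd t\le C\|R\|_{L^1(\Sigma)}$. Finally,
\[
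\|y_\ell-y_d\|_\Sigma^2-\|\tilde y-y_d\|_\Sigma^2=\la w,y_\ell+\Pi_\ell\tilde y-2y_d\ra_\Sigma+2\la R,y_d\ra_\Sigma-\|R\|_\Sigma^2 .
\]
The first two terms are bounded by $C\|R\|_{L^1(\Sigma)}$. The last is $O(\ell^{-4})$, because $\tilde y$ is bounded in $\cW$. The theorem follows from \eqref{eq:RL1}.
\end{proof}

\begin{cor}\label{cor:upper}
Under the assumptions of Theorem~\ref{thm:upper}, $|v-v_\ell|\le C\ell^{-2-r+\eps}$. Suppose moreover that $u^*$ and $u_\ell^*$ minimize $J$ and $J_\ell$ over $\Uad$, and that for some $\sigma>0$ independent of $\ell$ the growth condition
\begin{equation}\label{eq:growth}
\sigma\|u-u^*\|^2_{L^2(0,T;V)}\le J(u)-J(u^*)
\end{equation}
holds at $u=u^*_\ell$. Then $\|u^*-u^*_\ell\|_{L^2(0,T;V)}\le C\ell^{-1-r/2+\eps}$.
\end{cor}

\begin{proof}
Both $|v-v_\ell|$ and $\frac12(J(u_\ell^*)-v)$ are at most $\sup_{\Uad}|J-J_\ell|$.
\end{proof}

\section{Galerkin approximations of controlled EBMs: Lower bounds}

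In this section $T,\mu,Q,H>0$ and $b\in\mathbb R$ are arbitrary, and
\begin{equation}\label{eq:ramp}
F(y)=-by+Q\min\{y_+,H\}.
\end{equation}
This is the ramp model with constant insolation, the temperature being measured from the lower corner of the ramp. We call a problem with this $F$ {\it regular} if it has the following properties:
\begin{itemize}
\item $y_d$ is constant, $\mathfrak C$ is linear and bounded, and $U$ is compact and convex;
\item $J$ has a minimizer $u^*$, and \eqref{eq:growth} holds with $\sigma=\mu/2$ for all $u\in\Uad$;
\item $J_\ell$ has a minimizer for all large $\ell$.
\end{itemize}
A regular problem satisfies {\bf(H1)}. Below, $u_\ell^*$ denotes any minimizer of $J_\ell$.

\subsection{Preliminaries on Legendre expansions}\label{sec:leg}
Let $\rho\in(0,\pi)$ be the colatitude, so that $\xi_3=\cos\rho$. A {\it band} is a set $\{\rho\in I\}$, where $I\subset(0,\pi)$ is an interval of positive length. The functions
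\[
\varphi_k(\rho)=\sqrt{(k+\tfrac12)\sin\rho}\;P_k(\cos\rho),\qquad k\ge0,
\]
form an orthonormal basis of $L^2(0,\pi)$. We set $\varphi_k=0$ for $k<0$. For a zonal function $g$, the partial sum of index $\ell$ of $\sqrt{\sin\rho}\,g$ in this basis is $\sqrt{\sin\rho}\,\Pi_\ell g$. The $\varphi_k$ are uniformly bounded \cite[Thm.~7.3.3]{Szego}. By Stieltjes's expansion \cite[Sect.~8.21]{Szego},
\begin{equation}\label{eq:leg}
\varphi_k=2\re\big[(\kappa+k^{-1}\kappa_1)e^{ik\rho}\big]+O(k^{-2}),\qquad \kappa(\rho)=(2\pi)^{-1/2}e^{i(\rho/2-\pi/4)},
\end{equation}
locally uniformly in $(0,\pi)$, with a smooth function $\kappa_1$. In particular $\varphi_k-2\re(\kappa e^{ik\rho})\to0$ in $L^2(0,\pi)$.

\begin{lem}\label{lem:shift}
For $\psi\in L^2(0,\pi;\mathbb C)$, as $\ell\to\infty$,
\[
\Big(\int_0^\pi\psi e^{-i\ell\rho}\varphi_{\ell+j}\dd\rho\Big)_{j\in\mathbb Z}\longrightarrow\Big(\int_0^\pi\psi\kappa e^{ij\rho}\dd\rho\Big)_{j\in\mathbb Z}\quad\text{in }l^2(\mathbb Z).
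\]
\end{lem}

\begin{proof}
Each entry converges, by \eqref{eq:leg} and the Riemann--Lebesgue lemma. By Parseval's identity, all these sequences and their limit have norm $\|\psi\|_{L^2(0,\pi)}$.
\end{proof}

The next lemma says that a sharp truncation cannot hide a localized oscillation at the cutoff frequency.

\begin{lem}\label{lem:hardy}
Let $G_\ell$ be bounded in $L^2(0,\pi)$, and let $G_\ell^-$ be its partial sum of index $\ell$. Suppose that, along a sequence $\ell\to\infty$, we have $e^{-i\ell\rho}G_\ell^-\rightharpoonup0$ on some interval and $e^{-i\ell\rho}G_\ell\rightharpoonup0$ on some other interval. Then $e^{-i\ell\rho}G_\ell\rightharpoonup0$ in $L^2(0,\pi)$ along this sequence.
\end{lem}

\begin{proof}
Passing to a subsequence, we may assume that $(\int G_\ell\varphi_{\ell+j})_j$ converges weakly in $l^2(\mathbb Z)$ to some $(b_j)$. By Parseval's identity and Lemma~\ref{lem:shift},
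\[
e^{-i\ell\rho}G_\ell^-\rightharpoonup\kappa\sum_{j\le0}b_je^{ij\rho},\qquad e^{-i\ell\rho}G_\ell\rightharpoonup\kappa\sum_{j\in\mathbb Z}b_je^{ij\rho}.
\]
A one-sided $L^2$ Fourier series that vanishes on an interval is zero \cite[Thm.~17.18]{Rudin}. The first hypothesis thus gives $b_j=0$ for $j\le0$. The second then gives $b_j=0$ for $j\ge1$.
\end{proof}

\subsection{Problems with a prescribed optimal state}\label{sec:prescribed}
We choose the optimal state first and the data afterwards. This device is customary in non-smooth control; see e.g.~\cite{CMWC}, where states vanishing on sets of positive measure are also considered. Optimality will follow from a convexity argument of Mangasarian type \cite{Mang}.

We first work with $f(y)=-by+Qy_+$ in place of $F$, and allow all controls in $L^2(0,T;V)$. The control operator $\mathfrak C=B$ is one of the following.
\begin{itemize}
\item Distributed control: $V=\cH$ and $Bu=\chi u$, with $\chi\in C^\infty(\Sp)$.
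\item Scalar control: $V=\cH_0$ is the space of constants and $Bu=u$, so that $B^*=\Pi_0$.
\end{itemize}
Let $Y\in C^1([0,T];H^2)$, with $Y(t)\neq0$ in $\cH$ for every $t$. Let $\theta:\Sigma\to[0,1]$ be measurable, equal to $1$ where $Y>0$ and to $0$ where $Y<0$. Put $m=-b+Q\theta$, and fix a constant $y_d\le\min Y-1$. Let $p\in\cW$ solve
\begin{equation}\label{eq:adj}
-\partial_tp-\Delta p=mp+Y-y_d,\qquad p(T)=0.
\end{equation}
The comparison principle gives $p\ge c(T-t)$. We define
\begin{equation}\label{eq:data}
u^*=-\mu^{-1}B^*p,\qquad x=Y(0),\qquad E=\partial_tY-\Delta Y-f(Y)-Bu^* .
\end{equation}
Then $Y$ is the state associated with $u^*$. For a control $u=u^*+h$ with Galerkin state $y_\ell$, we write
\[
R=\Pi_\ell^\perp Y,\qquad w=y_\ell-\Pi_\ell Y,\qquad z=y_\ell-Y=w-R .
\]
Since $Y,p\in\cW$, we have $\|R\|_\Sigma+\|\Pi^\perp_\ell p\|_\Sigma=o(\ell^{-2})$. Also $\sup_t\|R(t)\|\to0$.

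\begin{lem}\label{lem:identity}
For every $h\in L^2(0,T;V)$ we have $J(u^*+h)-J(u^*)\ge\frac\mu2\|h\|_\Sigma^2$. Moreover, with $D=Q\big((y_\ell)_+-\theta y_\ell\big)\ge0$,
\begin{gather}
\|w\|_\cW\le C(\|h\|_\Sigma+\|R\|_\Sigma),\label{eq:w}\\
J_\ell(u^*+h)-J(u^*)\ge\tfrac\mu4\|h\|_\Sigma^2+\la p,D\ra_\Sigma-\la mp,R\ra_\Sigma-o(\ell^{-4}),\label{eq:key}
\end{gather}
where the last term does not depend on $h$.
\end{lem}

\begin{proof}
We have $w(0)=0$ and $\partial_tw-\Delta w=\Pi_\ell G$, where
\[
G=f(y_\ell)-f(Y)+Bh=D+mz+Bh .
\]
Since $\|G(t)\|\le C(\|z(t)\|+\|h(t)\|)$, Gronwall's inequality gives \eqref{eq:w}. Testing \eqref{eq:adj} with $w$, we get
\[
\la Y-y_d,w\ra_\Sigma=\la p,\Pi_\ell G-mw\ra_\Sigma=\la p,D+Bh\ra_\Sigma-\la mp,R\ra_\Sigma-\la\Pi_\ell^\perp p,G\ra_\Sigma .
\]
Furthermore $\la p,Bh\ra_\Sigma=-\mu\la u^*,h\ra_\Sigma$ and $\la Y-y_d,R\ra_\Sigma=\|R\|_\Sigma^2$. Expanding the squares in $J_\ell$, we find
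\begin{multline*}
J_\ell(u^*+h)-J(u^*)=\tfrac\mu2\|h\|_\Sigma^2+\tfrac12\|z\|_\Sigma^2+\la p,D\ra_\Sigma\\
-\la mp,R\ra_\Sigma-\|R\|_\Sigma^2-\la\Pi_\ell^\perp p,G\ra_\Sigma .
\end{multline*}
The last term is at most $\frac\mu4\|h\|_\Sigma^2+\frac12\|z\|_\Sigma^2+C\|\Pi_\ell^\perp p\|_\Sigma^2$ in modulus, which proves \eqref{eq:key}. The same identity holds for $J$, with $\Pi_\ell$ replaced by the identity. The last three terms then vanish, and the first assertion follows.
\end{proof}

\begin{lem}\label{lem:opt}
For large $\ell$, the functional $J_\ell$ has minimizers on $L^2(0,T;V)$. For any choice $u_\ell^*=u^*+h$ of them, $\|h\|_\Sigma\to0$ and $\sup_t\|z(t)\|\to0$. Moreover $u_\ell^*=-\mu^{-1}B^*p_\ell$, where $p_\ell$ is bounded in $\cW$, $p_\ell(T)=0$, and $q=p_\ell-p$ satisfies
\begin{equation}\label{eq:q}
-\partial_tq-\Delta q=\Pi_\ell(m_\ell p_\ell)-mp+z,\qquad m_\ell=-b+Q\theta_\ell,\quad\theta_\ell=\mathbf 1_{\{y_\ell>0\}} .
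\end{equation}
Finally, there is a compact convex set $U\subset V$, bounded in $H^s$ for every $s<2$, with the following property. If $H$ is large enough, the problem with nonlinearity \eqref{eq:ramp} and control set $U$ is regular. It has the same optimal control and value as the present one, and for large $\ell$ the same Galerkin minimizers and values.
\end{lem}

\begin{proof}
Minimizers exist by the direct method, since bounded sets of controls produce bounded sets of states in $\cW$. By \eqref{eq:w}, $J_\ell(u^*)\to J(u^*)$. Hence \eqref{eq:key} gives $\|h\|_\Sigma\to0$, and \eqref{eq:w} gives $\sup_t\|z(t)\|\to0$. In particular $y_\ell(t)\ne0$ for all $t$ when $\ell$ is large.

A nonzero spherical polynomial vanishes only on a null set. So $\Pi_\ell f$ is of class $C^1$ on $\cH_\ell\setminus\{0\}$, with derivative $\phi\mapsto\Pi_\ell(m_\ell\phi)$ at $y_\ell$. The classical first-order condition therefore applies. It gives $u^*_\ell=-\mu^{-1}B^*p_\ell$, where
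\[
-\partial_tp_\ell-\Delta p_\ell=\Pi_\ell(m_\ell p_\ell)+y_\ell-y_d,\qquad p_\ell(T)=0 .
\]
Subtracting \eqref{eq:adj} gives \eqref{eq:q}. The right-hand side above is bounded in $L^\infty(0,T;\cH)$. Hence $p_\ell$ is bounded in $\cW$ and in $L^\infty(0,T;H^s)$ for each $s<2$.

We can thus choose finite numbers $M_s$ such that
\[
U=\{u\in V:\ \|u\|_{H^s}\le M_s\ \text{for all }s\in[1,2)\}
\]
contains the values of $u^*$ and of all these minimizers. Imposing the constraint then changes neither the minimizers nor the values. All admissible states, exact or Galerkin, are bounded in $L^\infty(0,T;H^{3/2})\subset L^\infty(\Sigma)$. If $H$ exceeds this bound, they are unchanged when $f$ is replaced by \eqref{eq:ramp}. The growth condition is part of Lemma~\ref{lem:identity}.
\end{proof}

Multiplying $x$, $E$, $y_d$, $U$ and $H$ by a common positive factor multiplies the states and controls by that factor, and the costs by its square. Any prescribed $H$ is reached in this way, and only the constants in our lower bounds are affected.

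The following assumption describes a residual that oscillates on a band where the exact state sits at the corner.
\begin{itemize}
\item[{\bf(A)}] {\it There is a closed band $\omega$ with $Y=0$ on $[0,T]\times\omega$ and $\theta=\frac12$ on $(0,\frac T2)\times\omega$. There are also an infinite set $\Lambda$ of degrees and numbers $\nu=\nu(\ell)\ge\ell^{-4}$ such that, as $\ell\to\infty$ in $\Lambda$,
\begin{equation}\label{eq:A}
\nu^{-1}R(t)=\re\big(A_\ell(t,\rho)e^{i\ell\rho}\big)+o(1)\ \text{ in }L^2(\omega),\qquad\la mp,R\ra_\Sigma=o(\nu).
\end{equation}
The first relation is uniform in $t\in[\frac T4,T]$, and $|A_\ell|+|\partial_\rho A_\ell|\le C$ and $|A_\ell|\ge c$ on $[\frac T4,T]\times\omega$.}
\end{itemize}

\begin{lem}\label{lem:ripple}
Assume {\bf(A)}, and let $\omega'\subset\omega$ be a band. For all large $\ell\in\Lambda$, all $t\in[\frac T4,T]$ and all $\phi\in H^2$,
\begin{equation}\label{eq:ripple}
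\int_{\omega'}\min\{|\phi-R(t)|,\nu\}\dd\xi+\|\phi\|_{H^2}^2\ge c\,\nu .
\end{equation}
Moreover, $J_\ell(u)\ge J(u^*)+c\,\nu$ for all large $\ell\in\Lambda$ and all $u\in L^2(0,T;V)$.
\end{lem}

\begin{proof}
If \eqref{eq:ripple} fails, then along some sequence $(\phi-R(t))/\nu\to0$ in measure on $\omega'$, and $\|\phi\|_{H^2}=o(\nu^{1/2})$. Let $\mathcal D$ be the centered second difference in $\rho$ with step $\pi/\ell$. Let $\omega''$ be a closed band in the interior of $\omega'$. Then $\mathcal D(\phi-R(t))/\nu\to0$ in measure on $\omega''$. In $L^2(\omega'')$ we have
\[
\|\mathcal D\phi\|\le C\ell^{-2}\|\phi\|_{H^2}=o(\nu),\qquad \nu^{-1}\mathcal DR(t)=-4\re(A_\ell e^{i\ell\rho})+o(1).
\]
So the bounded functions $\re(A_\ell e^{i\ell\rho})$ tend to zero in measure on $\omega''$, and hence in $L^2(\omega'')$. But their squared norms equal $\frac12\int_{\omega''}|A_\ell|^2+O(\ell^{-1})$, a contradiction.

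On $(\frac T4,\frac T2)\times\omega$ we have $p\ge c$ and $D=\frac Q2|y_\ell|=\frac Q2|w-R|$. By \eqref{eq:w}, \eqref{eq:key} and \eqref{eq:A},
\[
J_\ell(u)-J(u^*)\ge c\int_{T/4}^{T/2}\Big(\|w\|_{H^2}^2+\int_\omega|w-R|\dd\xi\Big)\dd t-o(\nu).
\]
The second assertion now follows from \eqref{eq:ripple}.
\end{proof}

\subsection{Smooth data: Saturation of the order}\label{sec:smooth}
We are ready for the first example. Its ice line is the equator.

\begin{thm}\label{thm:smooth}
There is a regular problem with $V=\cH$ and $\mathfrak C(u)=\chi u$ that has the following properties.
\begin{itemize}
\item[(i)] The functions $x$ and $\chi$ belong to $C^\infty(\Sp)$, and $E$ and $u^*$ belong to $C^\infty([0,T]\times\Sp)$. Assumption {\bf(H2)$_r$} holds for every $r<2$.
\item[(ii)] For all large $\ell$ and every Galerkin optimal control $u_\ell^*$,
\[
v_\ell-v\ge c\,\ell^{-4},\qquad\|u^*-u_\ell^*\|_\Sigma\ge c\,\ell^{-2}.
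\]
\item[(iii)] The optimal state $Y$ satisfies $c\,\ell^{-7/2}\le\|\Pi_\ell^\perp Y\|_\Sigma\le C\ell^{-7/2}$ for large $\ell$.
\end{itemize}
\end{thm}

\begin{proof}
{\sc Step 1}: The optimal state. We use a Borel summation of Tikhonov's series for the heat equation. Put $c_+=Q-b$ and $c_-=-b$. On $|\xi_3|\le\frac12$, define zonal functions $\phi_j(\xi_3)$ by solving the ODEs
\[
(\Delta+c_\pm)\phi_j=\phi_{j-1}\quad\text{for }\pm\xi_3\ge0,\qquad\phi_{-1}=0,
\]
with $\phi_j(0)=0$, $\phi_0'(0)=1$, and $\phi_j'(0)=0$ for $j\ge1$. They are smooth on each side of the equator, and
\[
\phi_0=\xi_3+O(|\xi_3|^3),\qquad\phi_j=\frac{\xi_3^{2j+1}}{(2j+1)!}+O(|\xi_3|^{2j+2}).
\]
Let $\alpha(t)=e^{-1/t}$. The ratio $\alpha^{(j)}/\alpha$ is a polynomial in $1/t$ with positive leading coefficient. Hence $\alpha^{(j)}\ge-C_j\alpha$ on $[0,T]$ for some $C_j\ge1$. Take $\eta\in C_c^\infty(-1,1)$ with $0\le\eta\le1$ and $\eta=1$ on $[-\frac12,\frac12]$, and set
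\[
Y_0(t,\xi)=\sum_{j\ge0}\alpha^{(j)}(t)\,\phi_j(\xi_3)\,\eta(\xi_3/d_j).
\]
Here $d_0\in(0,\frac12)$ is so small that $\phi_0/\xi_3>0$ for $0<|\xi_3|\le d_0$. For $j\ge1$ we take $d_j\in(0,d_0/2]$ so small that two conditions hold. First, $0\le\phi_j/\phi_0\le2^{-j-1}/C_j$ for $0<|\xi_3|\le d_j$. Second, the $j$th term has $C^j$-norm at most $2^{-j}$ on $[0,T]$ times either closed hemisphere.

Then $Y_0$ is smooth on $[0,T]$ times either closed hemisphere, and $Y_0=\alpha(t)\xi_3+O(|\xi_3|^3)$. The first condition gives $\xi_3Y_0\ge0$, so that $f(Y_0)=c_\pm Y_0$ for $\pm\xi_3\ge0$. The Taylor series of $(\partial_t-\Delta-c_\pm)Y_0$ at the equator telescopes to zero. Hence $\partial_tY_0-\Delta Y_0-f(Y_0)$ is $C^\infty$ on $[0,T]\times\Sp$.

Let $x\ge0$ be a nonzero smooth zonal function supported in $\{\xi_3>\frac12\}$, and put $Y=Y_0+x$. Then $Y(0)=x$, and $E_0=\partial_tY-\Delta Y-f(Y)$ is $C^\infty$.

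\medskip
{\sc Step 2}: The other data. Let $\omega=\{-\frac45\le\xi_3\le-\frac35\}$. We take $\theta$ zonal and independent of time, with $\theta=1$ for $\xi_3>0$. For $\xi_3\le0$ we take it smooth with values in $[0,\frac12]$, equal to $0$ for $\xi_3\ge-\frac12$ and to $\frac12$ on $\omega$. Let $\chi$ be smooth and zonal, supported in the interior of $\omega$, and equal to $1$ on an open band $\omega_0=\{\rho\in I_0\}$.

On $\omega$, the coefficient $m$ and the source $Y-y_d$ in \eqref{eq:adj} are constant. Continue $p$ to $t<0$ by the same equation, with $Y=x$ there. Subtract the spatially constant solution with zero final value, and extend the difference by zero to $t>T$. Interior parabolic regularity shows that $p$ is smooth on $[0,T]\times\operatorname{int}\omega$. So $u^*=-\chi p/\mu$ and $E=E_0-\chi u^*$ are smooth. Together with Lemma~\ref{lem:opt}, this proves (i).

\medskip
{\sc Step 3}: Checking {\bf(A)} with $\nu=\ell^{-4}$ and all degrees. Let $\delta_{eq}$ be the arclength measure of the equator. We have
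\[
\Delta^2Y=\Delta\partial_tY-\Delta f(Y)-\Delta E_0,\qquad\Delta f(Y)=c_\pm\Delta Y+Q\alpha(t)\delta_{eq}.
\]
Both $\Delta Y$ and $\Delta\partial_tY$ are smooth on each closed hemisphere and vanish on the equator. Therefore $\Delta^2Y+Q\alpha\delta_{eq}$ is bounded in $H^1$. Uniformly in $t$, it follows that
\begin{equation}\label{eq:R0}
R(t)=-Q\alpha(t)R^0+O(\ell^{-5})\ \text{ in }\cH,\qquad R^0=\frac1{\sqrt{\sin\rho}}\sum_{k>\ell}\frac{\varphi_k(\frac\pi2)\,\varphi_k(\rho)}{\lambda_k^2}.
\end{equation}
For odd $k$ we have $\varphi_k(\frac\pi2)=0$. For even $k$, \eqref{eq:leg} gives $\varphi_k(\frac\pi2)=i^k\big(\sqrt{2/\pi}+c'k^{-1}+O(k^{-2})\big)$ with a real constant $c'$. So $R^0$ is even in $\xi_3$ and $\|R^0\|\asymp\ell^{-7/2}$, which proves (iii).

On $\omega$, the term of even index $k$ in the sum equals
\[
2\sqrt{2/\pi}\,\re\big[(\kappa k^{-4}+\kappa_2k^{-5})(ie^{i\rho})^k\big]+O(k^{-6}),
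\]
with $\kappa_2$ smooth. Let $k_0$ be the least even integer exceeding $\ell$. Since $1-(ie^{i\rho})^2=1+e^{2i\rho}$ does not vanish on $\omega$, summation by parts gives there
\begin{equation}\label{eq:R0asy}
\ell^4R^0=\re\big(A^0_\ell e^{i\ell\rho}\big)+O(\ell^{-1}),\qquad A_\ell^0=\frac{2\sqrt{2/\pi}\;i^{k_0}\kappa\,e^{i(k_0-\ell)\rho}}{\sqrt{\sin\rho}\,(1+e^{2i\rho})}.
\end{equation}
The function $A^0_\ell$ is smooth and nonvanishing on $\omega$, and it depends only on $\ell$ modulo $4$. This gives the first relation in \eqref{eq:A}.

For the second, write $m=\frac Q2\sgn\xi_3+m_0$ with $m_0$ smooth. Split $p=p^{ev}+p^{od}$ into its even and odd parts in $\xi_3$. The function $p^{ev}\sgn\xi_3$ is odd, hence orthogonal to $R^0$. The remainder $\frac Q2p^{od}\sgn\xi_3+m_0p$ lies in $L^2(0,T;H^1)$, because $p^{od}$ vanishes on the equator. Thus
\[
|\la mp,R\ra_\Sigma|\le C\ell^{-1}\|R^0\|+C\ell^{-5}=o(\ell^{-4}).
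\]
So {\bf(A)} holds, and Lemma~\ref{lem:ripple} gives $v_\ell-v\ge c\,\ell^{-4}$.

\medskip
{\sc Step 4}: The control error. Suppose that $h=u_\ell^*-u^*$ satisfies $\|h\|_\Sigma=o(\ell^{-2})$ along a subsequence. Since $h=-\chi q/\mu$, this and \eqref{eq:w} give
\begin{equation}\label{eq:small}
\|q\|_{L^2((0,T)\times\omega_0)}+\|w\|_\cW+\|z\|_\Sigma=o(\ell^{-2}).
\end{equation}
By \eqref{eq:q}, for every $\Phi\in\cW$ with compact support in $(0,T)\times\omega_0$,
\begin{equation}\label{eq:test}
\la\Pi_\ell(m_\ell p_\ell)-mp,\Phi\ra_\Sigma=\la q,\partial_t\Phi-\Delta\Phi\ra_\Sigma-\la z,\Phi\ra_\Sigma=o(\ell^{-2})\|\Phi\|_\cW .
\end{equation}
Fix nonzero, nonnegative functions $\phi\in C_c^\infty(\frac T4,\frac T2)$ and $\psi\in C_c^\infty(I_0)$. For $\Phi=\phi\psi w$ we have $\|\Phi\|_\cW=o(\ell^{-2})$, and so $\|\Pi_\ell^\perp\Phi\|_\Sigma=o(\ell^{-4})$. Hence \eqref{eq:test} gives
\begin{equation}\label{eq:partw}
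\la m_\ell p_\ell-mp,\phi\psi w\ra_\Sigma=o(\ell^{-4}).
\end{equation}

To obtain the same bound for $R$, let $G_\ell(\rho)$ be $\sqrt{\sin\rho}$ times the longitudinal mean of $\int_0^T\phi\,\alpha\,m_\ell p_\ell\dd t$. Its partial sum $G_\ell^-$ is given by the same formula, with $\Pi_\ell(m_\ell p_\ell)$ in place of $m_\ell p_\ell$. We check the two hypotheses of Lemma~\ref{lem:hardy}.
\begin{itemize}
\item Apply \eqref{eq:test} to the real and imaginary parts of $\phi\alpha\psi_1e^{-i\ell\rho}$, where $\psi_1\in C_c^\infty(I_0)$ is arbitrary. Their $\cW$-norms are $O(\ell^2)$, and the term $mp$ is handled by the Riemann--Lebesgue lemma. We get $e^{-i\ell\rho}G_\ell^-\rightharpoonup0$ on $I_0$.
\item On a band where $x>0$ we have $Y=x$, so $m_\ell\to Q-b$ in measure. Since $(p_\ell)$ is precompact in $L^2(\Sigma)$, the $G_\ell$ are precompact in $L^2$ of the corresponding interval. So $e^{-i\ell\rho}G_\ell\rightharpoonup0$ there.
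\end{itemize}
Therefore $e^{-i\ell\rho}G_\ell\rightharpoonup0$ on $(0,\pi)$. With \eqref{eq:R0}, \eqref{eq:R0asy} and the Riemann--Lebesgue lemma for $mp$, this yields
\begin{equation}\label{eq:partR}
\la m_\ell p_\ell-mp,\phi\psi R\ra_\Sigma=o(\ell^{-4}).
\end{equation}

On $\omega$ we have $y_\ell=z=w-R$ and $\theta=\frac12$. Hence
\[
(m_\ell p_\ell-mp)\,y_\ell=\tfrac Q2\,p\,|w-R|+m_\ell\,q\,z .
\]
Subtracting \eqref{eq:partR} from \eqref{eq:partw} and using \eqref{eq:small}, we obtain $\int_\Sigma\phi\psi\,p\,|w-R|=o(\ell^{-4})$. Also $\|w\|_\cW^2=o(\ell^{-4})$. This contradicts \eqref{eq:ripple}, applied on a band where $\psi\ge c$ and integrated over a time interval where $\phi\ge c$. The proof is complete.
\end{proof}

\begin{rem}
By Corollary~\ref{cor:upper}, the two errors in this example are exactly $\ell^{-4+o(1)}$ and $\ell^{-2+o(1)}$. By \eqref{eq:growth}, the excess cost $J(u_\ell^*)-v$ of the computed control in the true model is also $\ell^{-4+o(1)}$. The bound $v_\ell-v\ge c\,\ell^{-4}$ persists if $U$ is replaced by any smaller set containing the values of $u^*$, for instance one that is bounded in every $H^s$.
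\end{rem}

\subsection{Data of finite regularity: Sharpness of the square root}\label{sec:rough}
In the second example the control is spatially uniform, and it is forced to oscillate in time.

\begin{thm}\label{thm:rough}
Let $0\le r<2$, and let $(\delta_\ell)$ be any positive sequence tending to zero. There is a regular problem with $V=\cH_0$ and $\mathfrak C(u)=u$ that satisfies {\bf(H2)$_r$} and has the following property. For infinitely many $\ell$ and every Galerkin optimal control $u_\ell^*$,
\[
v_\ell-v\ge\delta_\ell\,\ell^{-2-r},\qquad\|u^*-u_\ell^*\|_\Sigma\ge\delta_\ell\,\ell^{-1-r/2}.
\]
\end{thm}

\begin{proof}
{\sc Step 1}: The construction. Fix a nonzero $\zeta\in C_c^\infty(\frac\pi4,\frac{3\pi}4)$ with $\zeta\ge0$, and put
\[
\psi_n=\frac{\zeta(\rho)}{\sqrt{\sin\rho}}\cos\big((n+\tfrac12)\rho-\tfrac\pi4\big),\qquad Y=\frac{\zeta(\rho)}{\sqrt{\sin\rho}}+\sum_{k\ge1}\nu_k\psi_{n_k},
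\]
where $\nu_k=2^{-k}n_k^{-2-r}$. Let $T_k=2^{-k-1}T$ and $\nu_0=1$. We choose $2\le n_1<n_2<\cdots$ inductively, so large that
\[
n_k^{-4}\le\nu_k\le\min\{T_k^2,\nu_{k-1}/k\},\qquad\delta_{n_k}\le4^{-k}.
\]
We also require the smooth sum of the terms of $Y$ preceding $\nu_k\psi_{n_k}$ to lie within $\nu_k/k$ of $\cH_{n_k}$.

Since $\|\psi_n\|_{H^{r+2}}\le Cn^{r+2}$, we have $Y\in H^{r+2}$. Since $\sum_{k\ge1}\nu_k<1$, we have $Y\ge0$ and $Y\not\equiv0$. Thus $f(Y)=(Q-b)Y$, and the data \eqref{eq:data} satisfy {\bf(H2)$_r$} for any admissible choice of $\theta$.

Let $Z=\{Y=0\}$ and $I_k=(\frac T2+T_k,\frac T2+2T_k)$. These intervals tile $(\frac T2,T)$. Divide $I_k$ into $2\lceil T_k\nu_k^{-1/2}\rceil$ intervals of equal length $\tau_k\asymp\nu_k^{1/2}$. We take $\theta=1$ off $Z$. On $Z$ we take $\theta=\frac12$ for $t<\frac T2$, and $\theta$ alternately equal to $0$ and $1$ on the subintervals of each $I_k$.

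\medskip
{\sc Step 2}: Checking {\bf(A)} with $\ell=n_k$ and $\nu=\nu_k$. By the choice of the $n_k$, we have $R/\nu=\Pi_\ell^\perp\psi_\ell+o(1)$ in $\cH$. Let
\[
c_j=(2\pi)^{-1/2}\int_0^\pi\zeta\cos j\rho\dd\rho,\qquad G(\rho)=\sum_{j\ge1}c_je^{ij\rho}.
\]
The $c_j$ decay rapidly, so $G$ is smooth. Apply Lemma~\ref{lem:shift} to $\psi=\sqrt{2\pi}\,\bar\kappa\zeta$ and take real parts. This gives, in $L^2(0,\pi)$,
\[
\sqrt{\sin\rho}\;\Pi_\ell^\perp\psi_\ell=\sum_{j\ge1}c_j\varphi_{\ell+j}+o(1)=2\re\big(\kappa Ge^{i\ell\rho}\big)+o(1).
\]
The cosine series of $\zeta$ reads $\zeta=\sqrt{2/\pi}\,(c_0+2\re G)$. Hence $\re G=-c_0/2\ne0$ on $\omega=\{\frac\pi8\le\rho\le\frac\pi5\}\subset Z$. This gives the first relation in \eqref{eq:A}. The second holds because $R/\nu$ is bounded and orthogonal to $\cH_\ell$, and so tends weakly to zero.

By Lemma~\ref{lem:ripple}, $v_\ell-v\ge c\,2^{-k}\ell^{-2-r}$. Since $\delta_{n_k}\le4^{-k}$, it remains to prove that $h=u_\ell^*-u^*$ satisfies
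\begin{equation}\label{eq:goal}
\|h\|_\Sigma^2\ge c\,T_k\nu_k=c\,\tfrac T2\,4^{-k}\ell^{-2-r}\qquad\text{for large }k.
\end{equation}

{\sc Step 3}: Convergence of the adjoint states. We claim that $q\to0$ in $C([\frac T2,T];\cH)$. Pass to a subsequence along which $q\to\tilde q$ weakly in $\cW$ and strongly in $C([0,T];\cH)$, and $\theta_\ell\to\tilde\theta$ weakly-$*$. Then $0\le\tilde\theta\le1$, and $\tilde\theta=1$ off $Z$. By \eqref{eq:q},
\[
-\partial_t\tilde q-\Delta\tilde q=\tilde m\tilde q+g,\qquad\tilde m=-b+Q\tilde\theta,\quad g=Q(\tilde\theta-\theta)p,\quad\tilde q(T)=0 .
\]
Since $\mu h=-\Pi_0q\to0$, the function $\tilde q(t)$ has mean zero. So $\int_{\Sp}g=-\int_{\Sp}\tilde m\tilde q$ for almost every $t$. For $t>\frac T2$, the function $g(t)$ does not change sign, because $\theta$ is identically $0$ or identically $1$ on $Z$. Therefore $\|g(t)\|_{L^1}\le C\|\tilde q(t)\|_{L^1}$. Duhamel's formula in $L^1$ and Gronwall's inequality give $\tilde q=0$ on $[\frac T2,T]$, which proves the claim.

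\medskip
{\sc Step 4}: Proof of \eqref{eq:goal}. We identify $h(t)$ with a number. Integrating \eqref{eq:q} over the sphere gives
\[
4\pi\mu\,h'=Q\int_{\Sp}(\theta_\ell-\theta)p+\int_{\Sp}(m_\ell q+z).
\]
The last integral tends to zero uniformly on $[\frac T2,T]$, by Step 3 and Lemma~\ref{lem:opt}. So does the measure of $\{Y>0,\ y_\ell(t)\le0\}$. For $k\ge2$ we have $p\ge c$ on $I_k\times\Sp$. On a subinterval of $I_k$ where $\theta=i\in\{0,1\}$ on $Z$, it follows that
\begin{equation}\label{eq:hprime}
(-1)^ih'(t)\ge c\,d(t)-o(1),\qquad d(t)=\int_Z|\theta_\ell-\theta|\dd\xi .
\end{equation}

Suppose that \eqref{eq:goal} fails, so that $\|h\|_\Sigma^2=o(T_k\nu)$ along a subsequence. Since $\|R\|_\Sigma^2=O(\nu^2)$ and $\nu\le T_k^2$, \eqref{eq:w} gives $\|w\|_\cW^2=o(T_k\nu)$. Write $\tau=\tau_k$. The interval $I_k$ consists of $T_k/(2\tau)$ pairs of adjacent subintervals. One such pair $K_0,K_1$, with $\theta=i$ on $K_i\times Z$, therefore satisfies
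\begin{equation}\label{eq:pair}
\int_{K_0\cup K_1}\big(h^2+\|\partial_tw\|^2+\|w\|_{H^2}^2\big)\dd t=o(\tau\nu)=o(\tau^3).
\end{equation}
The first and last thirds of $K_i$ contain points at which $h=o(\tau)$. Integrating \eqref{eq:hprime} between them, we see that the integral of $d$ over the middle third is $o(\tau)$. So there are times $t_i\in K_i$ with
\[
d(t_i)=o(1),\qquad\|w(t_i)\|_{H^2}^2=o(\nu).
\]
Hence $y_\ell(t_0)\le0<y_\ell(t_1)$ on $Z$, outside a set of measure $o(1)$. On the other hand, $Y$ does not depend on time, and \eqref{eq:pair} gives
\[
\|y_\ell(t_1)-y_\ell(t_0)\|=\|w(t_1)-w(t_0)\|\le(2\tau)^{1/2}\,o(\tau^{3/2})=o(\nu).
\]
It follows that $\int_\omega\min\{|y_\ell(t_1)|,\nu\}\dd\xi=o(\nu)$. Since $y_\ell=w-R$ on $\omega$, this contradicts \eqref{eq:ripple} with $\phi=w(t_1)$. The proof is complete.
\end{proof}

\begin{cor}\label{cor:CKL}
There is a regular problem with a scalar control for which \eqref{eq:CKL} fails if the exponent $1$ is replaced by any larger number, and also if the exponent $\frac12$ is.
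\end{cor}

\begin{proof}
Take $r\in[0,1]$ and $\delta_\ell=1/\log(\ell+2)$ in Theorem~\ref{thm:rough}. For $u\in\Uad$, the term $F(y)$ is bounded in $L^2(0,T;H^1)$. Hence $y$ is bounded in $L^2(0,T;H^{r+2})$, and $\mathcal R_N\le C\ell^{-2-r}$. The claim follows from the two lower bounds of the theorem.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
For EBMs with constant diffusivity and piecewise linear albedo, the worst-case exponents of the spherical harmonic truncation are thus known for each $r<2$. They stop improving at $N^{-2}$ for the values and $N^{-1}$ for the controls. We mention some questions that our proofs leave open.

1. The upper bounds lose a factor $\ell^\eps$. We do not know whether it can be removed, or replaced by a power of $\log\ell$. They also use the explicit kernel of $\Pi_\ell$, and so do not cover the latitude-dependent diffusivities allowed in \cite{CKL}. The examples, being special cases of that setting, limit any estimate that is valid throughout it.

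2. In both examples the optimal temperature rests at a corner of the ramp on an open set. If it crosses the corners transversally everywhere, the controls may converge faster than our worst-case order. The optimal order in that case is not determined here.

3. Theorem~\ref{thm:smooth} concerns the sharp cutoff $\Pi_\ell$, which carries the oscillation from the equator to the band $\omega$. It does not apply to filtered truncations, or to the parameterizations of the unresolved modes proposed in \cite[Sect.~4]{CKL}. Whether these can pass the orders $N^{-2}$ and $N^{-1}$ is a natural next question, and the example provides a test case with known solution.

\begin{thebibliography}{99}
\bibitem{AW} H. Attouch and R. J.-B. Wets, Quantitative stability of variational systems II. A framework for nonlinear conditioning, {\it SIAM J. Optim.} 3 (1993), 359--381.
\bibitem{BCDT} R. Bermejo, J. Carpio, J. I. D\'iaz and L. Tello, Mathematical and numerical analysis of a nonlinear diffusive climate energy balance model, {\it Math. Comput. Modelling} 49 (2009), 1180--1210.
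\bibitem{BM} G. Bourdaud and Y. Meyer, Fonctions qui op\`erent sur les espaces de Sobolev, {\it J. Funct. Anal.} 97 (1991), 351--360.
\bibitem{BCIT} L. Brandolini, L. Colzani, A. Iosevich and G. Travaglini, The rate of convergence of Fourier expansions in the plane: a geometric viewpoint, {\it Math. Z.} 242 (2002), 709--724.
\bibitem{BHI} L. Brandolini, S. Hofmann and A. Iosevich, Sharp rate of average decay of the Fourier transform of a bounded set, {\it Geom. Funct. Anal.} 13 (2003), 671--680.
\bibitem{CKL} M. D. Chekroun, A. Kr\"oner and H. Liu, Galerkin approximations of nonlinear optimal control problems in Hilbert spaces, {\it Electron. J. Differential Equations} (2017); arXiv:1704.00427, whose numbering we follow.
\bibitem{CMWC} C. Christof, C. Meyer, S. Walther and C. Clason, Optimal control of a non-smooth semilinear elliptic equation, {\it Math. Control Relat. Fields} 8 (2018), 247--276.
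\bibitem{Ferretti} R. Ferretti, Internal approximation schemes for optimal control problems in Hilbert spaces, {\it J. Math. Systems Estim. Control} 7 (1997).
\bibitem{GG} M. Ghisi and M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, {\it Ann. Sc. Norm. Super. Pisa Cl. Sci.} 12 (2013); arXiv:1107.2694.
\bibitem{HR} M. Holtmannsp\"otter and A. R\"osch, A priori error estimates for the space-time finite element approximation of a non-smooth optimal control problem governed by a coupled semilinear PDE-ODE system, arXiv:2004.05837.
\bibitem{MMO} A. Majda, J. McDonough and S. Osher, The Fourier method for nonsmooth initial data, {\it Math. Comp.} 32 (1978), 1041--1081.
\bibitem{Mang} O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, {\it SIAM J. Control} 4 (1966), 139--152.
\bibitem{MT} C. Meyer and O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem, {\it SIAM J. Numer. Anal.} 51 (2013), 605--628.
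\bibitem{NV} I. Neitzel and B. Vexler, A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems, {\it Numer. Math.} 120 (2012), 345--386.
\bibitem{NMS} G. R. North, J. G. Mengel and D. A. Short, Simple energy balance model resolving the seasons and the continents: application to the astronomical theory of the ice ages, {\it J. Geophys. Res.} 88 (1983), 6576--6586.
\bibitem{Rudin} W. Rudin, {\it Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.
\bibitem{Santalo} L. A. Santal\'o, {\it Integral Geometry and Geometric Probability}, Addison-Wesley, 1976.
\bibitem{Sellers} W. D. Sellers, A global climatic model based on the energy balance of the earth-atmosphere system, {\it J. Appl. Meteorol.} 8 (1969), 392--400.
\bibitem{Szego} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\end{thebibliography}

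\end{document}
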